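# The Minimum Age of Information of Finite-State CSMA Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ sources that send fresh updates to a base station over a carrier-sensed collision channel with error-free feedback. All sources run the same protocol with $K$ states, and a packet lasts $L$ mini-slots. We ask for the smallest Age of Information (AoI) over all such protocols.

We prove a lower bound for all $2\le K\le N$ and all $L$. It holds even with a coordinator that sees everything except source identities, and with such a coordinator it is attained as $L\to\infty$. For large networks with vanishing attempt probabilities, the coordinated optimum is asymptotically
$$\frac{\theta_LN}{2}\Big(1+\frac1{6(K-1)^2}\Big),$$
where $1/\theta_L$ is the maximum throughput of memoryless CSMA. In the same regime, with no coordinator or clock but with prescribed initial states, the optimal relative excess over $\theta_LN/2$ is $\Theta(K^{-2})$ uniformly in $L$. It is asymptotic to $1/(6K^2)$ when $K$ and $L$ both grow. In contrast, stationary mean-field analysis assigns an excess of at least $1/K$ to every $K$-state protocol.

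## I. Introduction

The Age of Information (AoI) of a source is the time since the creation of its newest delivered update [1]. In a Random Access network, low AoI requires deliveries that are both frequent and evenly spaced. Carrier sensing makes them frequent. Even spacing requires memory, because a source must retain some record of when it last succeeded.

It is therefore natural to describe a protocol as a finite-state Markov chain driven by sensing results and acknowledgments. Fan and Hou [2] posed the problem of minimizing AoI over the transition matrices of such a chain, for unit-length packets and one transmitting state. Chen, Fan, Zhao, Hou and Kadota [3] developed a mean-field framework for finite-state CSMA with general packet lengths. Both papers optimize an approximation of the AoI within the two-parameter family of age-threshold protocols. They leave open how fresh the best protocol with a given number of states can be, and whether mean-field analysis can identify it.

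**Our contributions.** We work with the channel model of [3].

- We prove a lower bound on the AoI of every $K$-state protocol, with no independence assumption and no restriction on attempt probabilities. The bound allows a coordinator whose own memory is not counted. In that model it is exact in the limit of long packets, for all $2\le K\le N$ (Theorem 1).
- For coordinated protocols whose attempt probabilities vanish as $N\to\infty$, we determine the large-network optimum for every $K\ge2$ and $L\ge1$ (Theorem 2).
- In the same regime, we remove the coordinator and count every state. Starting from prescribed states, the sources synchronize through idle/busy sensing alone. This gives the optimal order $K^{-2}$ of the excess AoI for every $L$, and the sharp constant $1/6$ as $K,L\to\infty$ (Theorem 3 and Corollary 4).
- We show that stationary mean-field analysis never predicts a large-network excess below $1/K$ (Theorem 5). It therefore misses the order of the optimum.

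**Related work.** The closest results concern (i) particular protocols, (ii) lower bounds, and (iii) synchronization of finite-state agents.

Among particular protocols for $L=1$, threshold ALOHA attains $1.4169N$ with a counter of about $2.2N$ states [4]. Age-based thinning attains $eN/2$ using collision feedback [5], and self-adaptive threshold ALOHA converges to round robin using broadcast success feedback [6]. Each keeps at least order $N$ states per source. At the other extreme, [7] optimizes an AoI approximation over two-state chains without feedback.

The standard lower bounds come from round robin [8] or from throughput [5]. They do not depend on memory, and we know of no earlier bound for this model that depends on a general number of states. For a single Markov chain, Aldous and Shepp [9] showed that a passage time through $K$ phases has squared coefficient of variation at least $1/K$. Theorem 5 adapts their martingale argument.

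On synchronization, Cho, Le Boudec and Jiang [10] showed that oscillations can invalidate the decoupling assumption for 802.11. Building a shared clock from finite-state agents is a known idea in population protocols [11], and finite-state computation with idle/busy feedback is studied in [12]. Our construction has to create such a clock at almost no cost in either states or throughput.

Sec. II defines the model, and Sec. III develops the lower bound. Sec. IV constructs matching protocols. Sec. V compares them with mean-field predictions, and Sec. VI concludes.

## II. Network Model

There are $N\ge2$ sources, and each generates a fresh packet whenever it transmits. Time is measured in mini-slots and divided into *slots*. A slot in which nobody transmits is *idle* and lasts one mini-slot. Any other slot is *busy* and lasts $L\ge1$ mini-slots. A busy slot with exactly one transmitter ends in a *delivery*. Every source learns whether the slot was idle or busy, and a transmitter also learns whether it succeeded. This feedback is error-free.

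**Finite-state protocols.** At each slot boundary, every source is in one of $K$ states. We do not count the deterministic countdown inside a busy slot. A source in state $s$ transmits with probability $p(s)$. It then draws its next state from a distribution determined by $s$, its action and its feedback. All draws are independent. The rules are common to all sources and may depend on $N$ and $L$. The initial states are part of the protocol and may differ between sources.

We call such a protocol *autonomous*. Age-threshold CSMA with pause length $H$ is an example with $K\le H+1$.

The *type* of a source in a slot is the triple (state, action, next state). The *anonymous history* records the number of sources of each type in each past slot. In a *coordinated* protocol, the rules may also depend on the anonymous history and, for the state update, on the outcome of the current slot. This class contains all autonomous protocols, as well as those that use a common clock or shared counters.

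A family of protocols indexed by $N$ is *diffuse* if its largest attempt probability tends to zero as $N\to\infty$. This includes the scaling $p=O(1/N)$ of [3].

**Network Age of Information.** The age $\Delta_i(k)$ of source $i$ equals $L$ at time $0$ and at each of its deliveries. Otherwise it grows by one per mini-slot. Let
$$\mathrm{NAoI}=\lim_{T\to\infty}\frac1{NT}\sum_{k=0}^{T-1}\sum_{i=1}^N\mathbb E[\Delta_i(k)].$$
Our lower bounds hold for the limit inferior, and our upper bounds for the limit superior. An interdelivery interval of length $I$ contributes $(L-\frac12)I+\frac12I^2$ to the sum. For stationary ergodic intervals, this gives the usual formula
$$\mathrm{NAoI}=L-\frac12+\frac{\mathbb E[I^2]}{2\,\mathbb E[I]}.\tag{1}$$
Let $\mathcal A_K(L)$ be the infimum of $\limsup_N\mathrm{NAoI}/N$ over diffuse autonomous $K$-state families. Define $\mathcal A_K^{\rm co}(L)$ in the same way for diffuse coordinated families.

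**Time per delivery.** Put
$$\theta_L=\min_{g>0}\frac{1+L(e^g-1)}{g}.$$
The minimizer $g_L$ solves $\int_0^{g}ue^u\,du=1/L$. Hence $g_L\le\min\{1,\sqrt{2/L}\}$ and $g_L=\Theta(L^{-1/2})$. Also $\theta_1=e$ and $\theta_L/L\to1$.

Suppose that all attempt probabilities in a slot satisfy $p_i\le\eta<1$, and let $g=-\sum_i\ln(1-p_i)$. The delivery probability is $e^{-g}\sum_ip_i/(1-p_i)\le ge^{-g}/(1-\eta)$. The mean slot length is $e^{-g}(1+L(e^g-1))$. Therefore
$$\mathbb E[\text{slot length}]\ge(1-\eta)\,\theta_L\,\mathbb P(\text{delivery}).\tag{2}$$

## III. A Framework for Lower Bounds on the Age of Information

Fix $2\le K\le N$ and a coordinated $K$-state protocol. Write $N-1=\ell_1+\dots+\ell_{K-1}$ with positive integers that differ by at most one, and define
$$\varphi(\ell)=\frac{\ell^3-\ell}{12},\qquad \Gamma=\Gamma(N,K)=\frac1{N-1}\sum_{j=1}^{K-1}\varphi(\ell_j).\tag{3}$$
This is the familiar distortion of the best $(K-1)$-level quantizer of $N-1$ equally spaced points (see, e.g., [13, App. C]). We have $\Gamma\le N^2/12$, and $\Gamma/N^2\to1/(12(K-1)^2)$ for fixed $K$.

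A protocol can split and merge the populations of its states in every slot, so a static quantization argument is not enough. We proceed in three steps: (i) encode the mean ages of the states in a convex function; (ii) bound its evolution with a potential; and (iii) convert from delivery counts to real time. In this section, $O(\cdot)$ hides constants that do not depend on the horizon.

### A. Mean Ages of the States

Let $\tau_1<\tau_2<\cdots$ be the delivery times in the network, and let $\tau_0=0$. Fix a horizon $T$ and put $J=\max\{j:\tau_j<T\}$. Let $b_i(t)$ be the index of the last delivery of source $i$ among the first $t$ deliveries, or $0$ if there is none. Let $\mathcal H$ be the anonymous history of the first $T$ slots, which determines $J$. Define
$$S_t=\sum_i\big(t-b_i(t)\big),\qquad\bar S_t=\mathbb E[S_t\mid\mathcal H],\qquad\psi(y)=\frac{y(y+1)}2 .$$

**Lemma 1.** *Given $\mathcal H$, there are convex functions $f_t$ on $[t-N,\infty)$, for $0\le t\le J$, which are affine between consecutive integers and satisfy the following.*

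1. *$f_t$ has at most $K-1$ corners in $(t-N,t)$.*
2. *$f_{t+1}\ge f_t$ on $[t+1-N,\infty)$, and $f_t\ge\psi$ at the nonnegative integers of its domain.*
3. *$f_t-\psi\le\bar S_t$ at integers, and*
$$d_t:=f_t(t-N)-\psi(t-N)=\bar S_t-\frac{N(N-1)}2.$$

*Proof.* The probability of a trajectory of the labelled sources is a product that depends only on its anonymous history. All trajectories consistent with $\mathcal H$ are thus equally likely. The number of consistent one-slot extensions of a partial trajectory is a product of multinomial coefficients, and it is the same for all partial trajectories. Hence, given $\mathcal H$ and the labelled past, the sources in each state are divided uniformly at random into types of prescribed sizes.

At a slot boundary, form a vector $x\in\mathbb R^N$ as follows. A state occupied by $m$ sources contributes $m$ entries. Each equals the conditional expectation, given $\mathcal H$, of the average last-delivery index in that state. So $x$ has at most $K$ distinct entries.

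A uniformly chosen subset of a state has the same expected average as the whole state. A slot without a delivery therefore replaces $x$ by its averages over the blocks of a partition. A slot with delivery number $t+1$ first replaces one entry by $t+1$ and then averages.

Let $\sigma_t(u)$ be the sum of the $u$ largest entries just after delivery $t$. These entries are at most $t$. Averaging cannot increase the sum of the $u$ largest entries, so
$$\sigma_{t+1}(u+1)\le t+1+\sigma_t(u),\qquad0\le u<N.\tag{4}$$
At integers, define $f_t(y)=\psi(t)-\sigma_t(t-y)$ for $y\le t$ and $f_t(y)=\psi(y)$ for $y\ge t$. The successive slopes of $f_t$ are the entries of $x$ in increasing order, followed by $t+1,t+2,\dots$. This proves convexity and part 1.

Inequality (4) says that $f_{t+1}\ge f_t$. Together with $f_y(y)=\psi(y)$, it gives part 2. Part 3 follows from $\bar S_t=Nt-\sigma_t(N)$ and
$$f_t(t-u)-\psi(t-u)=ut-\sigma_t(u)-\frac{u(u-1)}2.\qquad\blacksquare$$

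### B. A Potential Function

**Lemma 2.** *For every value of $\mathcal H$,*
$$\sum_{t=0}^J\bar S_t\ge(J+1)\Big(\frac{N(N-1)}2+\Gamma\Big)-O\big(\sqrt{J+1}\big).$$

The idea is to charge a price $\lambda$ for each corner in each step. The potential is the least total cost, area plus future charges, of a polygon inscribed in $f_t$.

*Proof.* We may assume $J>N$. Let $m=\lfloor(N-1)/(K-1)\rfloor$. Write the line through $(m,\varphi(m))$ and $(m+1,\varphi(m+1))$ as $\ell\mapsto\mu\ell-\lambda(N-1)$. By convexity and (3),
$$\varphi(\ell)+\lambda(N-1)\ge\mu\ell\quad(\ell=0,1,\dots),\qquad\Gamma=\mu-\lambda(K-1).\tag{5}$$
Taking $\ell=0$ shows that $\lambda\ge0$.

Denote a trapezoid area by $[y,y']_f=\frac12(y'-y)(f(y)+f(y'))$, and put $r_t(y)=\min\{y-t+N,\,N-1\}$. For $N\le t\le J$, define
$$V_t=\min\sum_{j=1}^k\Big([y_{j-1},y_j]_{f_t}+\lambda r_t(y_j)\Big),$$
where the minimum is over all integer chains $t-N=y_0<y_1<\dots<y_k=J$. We claim that, for $t<J$ and $a=t-N$,
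$$V_t\le V_{t+1}+[a,a+1]_{f_t}+\lambda(K-1).\tag{6}$$

*Moving the chain onto corners.* Let $V'$ be the minimum that defines $V_{t+1}$, with $f_t$ in place of $f_{t+1}$. By Lemma 1, $V'\le V_{t+1}$. Take a chain attaining $V'$; it starts at $y_0=a+1$.

Suppose that some $y_j\in(a+1,t)$ is not a corner of $f_t$. The two adjacent trapezoids have total area
$$\tfrac12\big[(y_{j+1}-y_{j-1})f_t(y_j)+(y_j-y_{j-1})f_t(y_{j-1})+(y_{j+1}-y_j)f_t(y_{j+1})\big].$$
This is affine in $y_j$ along an affine piece of $f_t$. The weight $r_{t+1}$ is also affine on $[a+1,t]$. We can therefore move $y_j$, without increasing the cost, until it meets a corner, the point $t$, or a neighbor in the chain. In the last case we delete it. Repeating this, we may assume that all chain points in $(a+1,t)$ are corners.

*Extending the chain to $a$.* At integers, $r_t-r_{t+1}$ equals $1$ on $(a,t)$ and $0$ on $[t,\infty)$. Changing the weights thus costs $\lambda$ for each chain point in $(a,t)$. Let $c$ be the first corner in $(a,t)$, or $c=t$ if there is none. Then $f_t$ is affine on $[a,c]$.

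- If $c=a+1$, prepend $a$ to the chain. The area grows by $[a,a+1]_{f_t}$. All chain points in $(a,t)$ are corners, so there are at most $K-1$ of them.
- If $c>a+1$ and $y_1=c$, replace $y_0$ by $a$. The same two statements hold.
- Otherwise $a+1<c<y_1$. Again replace $y_0$ by $a$. The area grows by $[a,a+1]_{f_t}+\Lambda$, where $\Lambda$ is the area of the triangle with vertices on the graph of $f_t$ above $a$, $a+1$ and $y_1$.

  To bound $\Lambda$, consider inserting $c$ into the original chain. This would remove a triangle with the same apex and a collinear base, of area $(c-a-1)\Lambda$. It would add the weight $\lambda(c-a-1)$. The chain was optimal, so $\Lambda\le\lambda$.

  The new chain has at most $K-2$ points in $(a,t)$, because it either skips the corner $c$ or has no such points at all.

This proves (6) in every case.

*Telescoping.* Put $P(u,v)=\sum_{y=u}^{v-1}[y,y+1]_\psi$. For integers $u<v$ we have $[u,v]_\psi=P(u,v)+\varphi(v-u)$. Since $r_N(y)=N-1$ for $y\ge N-1$, Lemma 1 and (5) give
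$$V_N\ge P(0,J)+\mu J-\lambda N^2.$$
The chain consisting of all integers gives $V_J\le P(J-N,J)+N\bar S_J+\lambda N^2$. By Lemma 1,
$$[a,a+1]_{f_t}\le[a,a+1]_\psi+\tfrac12(d_t+d_{t+1}),$$
and $d_t\ge0$ for $t\ge N$. Summing (6) and using (5), we obtain
$$\sum_{t=N}^Jd_t\ge\Gamma J-N\bar S_J-2\lambda N^2.$$
Let $\Sigma=\sum_{t\le J}\bar S_t$. Since $\bar S_0=0$ and $\bar S_{t+1}\le\bar S_t+N$, we have $\bar S_J^2\le2N\Sigma$. Hence
$$\Sigma+N\sqrt{2N\Sigma}\ge J\Big(\frac{N(N-1)}2+\Gamma\Big)-O(1),$$
which implies the lemma. $\blacksquare$

### C. Interdelivery Intervals in Real Time

A protocol could try to wait at moments when the ages are low. The next lemma shows that this does not defeat the bound. Let $\mathcal F_j$ be the full labelled history up to time $\tau_j$.

**Lemma 3.** *Let $\theta>0$ and $B\ge L$, and put $Y_j=\min\{\tau_{j+1}-\tau_j,B\}$. If $\mathbb E[Y_j\mid\mathcal F_j]\ge\theta$ whenever $\tau_j<\infty$, then*
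$$\mathrm{NAoI}\ge L-\frac12+\frac12\left(\sqrt{\theta\Big(N+\frac{2\Gamma}N\Big)}-\frac{B-L}{\sqrt L}\right)_+^2.$$

*Proof.* For $0\le j\le J$, let $X_j=\min\{\tau_{j+1},T\}-\tau_j$. For $j\le k$, let $m(j,k)=m(k,j)$ count the sources that make none of the deliveries $j+1,\dots,k$. Define the quadratic form
$$\Phi(x)=\sum_{j,k=0}^Jm(j,k)\,x_jx_k .$$
It is the sum, over all interdelivery intervals of all sources truncated to $[0,T]$, of the squared sum of $x$ over that interval. So $\sqrt\Phi$ is a seminorm, and the total age up to time $T$ is
$$N(L-\tfrac12)T+\tfrac12\Phi(X).\tag{7}$$
Moreover, $m(j,k)\ge(N-|j-k|)_+$ and $\Phi(\mathbf 1)=\sum_{t\le J}(N+2S_t)$. Lemma 2 yields
$$\mathbb E\,\Phi(\mathbf 1)\ge(N^2+2\Gamma)\,\mathbb E[J+1]-O(\sqrt T).\tag{8}$$

Let $\xi_j=Y_j-\mathbb E[Y_j\mid\mathcal F_j]$ and $X_j^\circ=\max\{X_j,Y_j\}-\xi_j$. Then $X^\circ_j=\theta+W_j$ with $W_j\ge0$. Since $\{j\le J\}\in\mathcal F_j$, we also have $\mathbb E\sum_{j\le J}X_j^\circ\ge T$. Expanding the form gives
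$$\Phi(X^\circ)\ge\theta^2\Phi(\mathbf 1)+2\theta\sum_jW_j\sum_km(j,k)+N\sum_jW_j^2 .$$
If $N\le j\le J-N$, then $\sum_km(j,k)\ge N^2$. For the at most $2N$ other indices, use $NW_j^2\ge2\theta N^2W_j-\theta^2N^3$. It follows that
$$\Phi(X^\circ)\ge\theta^2\Phi(\mathbf 1)+2\theta N^2\sum_jW_j-O(1).$$
By (8) and $2N^2\ge N^2+2\Gamma$,
$$\mathbb E\,\Phi(X^\circ)\ge\theta(N^2+2\Gamma)T-O(\sqrt T).$$

For $j<k$, the variable $m(j,k)\xi_j\mathbf 1\{k\le J\}$ is $\mathcal F_k$-measurable. The cross terms of $\mathbb E\,\Phi(\xi)$ therefore vanish. As $|\xi_j|\le B-L$, we get $\mathbb E\,\Phi(\xi)\le N(B-L)^2(T/L+1)$.

Finally, $X^\circ+\xi$ differs from $X$ only in the last coordinate, and there by at most $B$. The triangle inequality for $(\mathbb E\,\Phi)^{1/2}$, combined with (7), completes the proof. $\blacksquare$

## IV. Optimal Finite-State CSMA Protocols

### A. Coordinated Protocols

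**Theorem 1.** *Let $2\le K\le N$ and $L\ge1$. Every coordinated $K$-state protocol, and hence every autonomous one, satisfies*
$$\mathrm{NAoI}\ge L-\frac12+L\Big(\frac N2+\frac{\Gamma(N,K)}N\Big).\tag{9}$$
*For fixed $N$ and $K$, the ratio of the coordinated optimum to this bound tends to one as $L\to\infty$.*

**Theorem 2.** *For every $K\ge2$ and $L\ge1$, the optimum over diffuse coordinated families is*
$$\mathcal A^{\rm co}_K(L)=\frac{\theta_L}2\Big(1+\frac1{6(K-1)^2}\Big).$$

*Proof of Theorems 1 and 2.*

*Lower bounds.* Lemma 3 with $\theta=B=L$ gives (9).

Now suppose that all attempt probabilities are at most $\eta$, and write $y=\mathbb E[Y_j\mid\mathcal F_j]$. Sum (2) over the slots that start in $[\tau_j,\tau_{j+1})$ and no later than $\tau_j+B-L$. Their total length is at most $Y_j$, so
$$y\ge(1-\eta)\theta_L\,\mathbb P(\tau_{j+1}-\tau_j\le B\mid\mathcal F_j).$$
Also $y\ge B\,\mathbb P(\tau_{j+1}-\tau_j>B\mid\mathcal F_j)$. Adding the two probabilities gives
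$$\frac1y\le\frac1{(1-\eta)\theta_L}+\frac1B.$$
For a diffuse family, Lemma 3 therefore applies with $B=L+N^{1/4}$ and $\theta=\theta_L-o(1)$. This is the lower bound of Theorem 2.

*The protocol.* Let $z_j=\lfloor j(N-1)/(K-1)\rfloor$. Cohort $0$ consists of all sources and is served in deliveries $1,\dots,N$. For $j\ge1$, cohort $j$ is formed by the sources that make deliveries $z_{j-1}+1,\dots,z_j$. It is served in deliveries $N+z_{j-1}+1,\dots,N+z_j$.

Only the cohort being served contends. When it has $m$ members left, each transmits with probability $\min\{g_L/m,N^{-1/2}\}$. The coordinator needs only the number of deliveries so far.

Cohort $j$ occupies state $j\bmod K$. This is feasible because $z_{j+K-1}+1=N+z_j$. The delivery that opens cohort $j+K$ is exactly the one that empties cohort $j$.

*Its AoI.* The service orders within cohorts are uniform and independent. They are also independent of the gaps $\tau_{j+1}-\tau_j$, which are mutually independent. A uniformly chosen member of a cohort of size $\ell$ waits $D=N+U'-U$ deliveries between joining and being served, where $U,U'$ are independent and uniform on $\{1,\dots,\ell\}$. Any $K-1$ consecutive cohorts have sizes $\ell_1,\dots,\ell_{K-1}$ in some order. Averaging over this period gives
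$$\mathbb E D=N,\qquad\mathbb E D^2=N^2+2\Gamma.$$

For fixed $N$ and $L\to\infty$, we have $g_L\to0$ and $Lg_L\to\infty$. Each gap is then $L+o(L)$ in mean square, and (1), averaged over a period, matches (9) asymptotically.

For fixed $K,L$ and $N\to\infty$, gaps with $m\ge\sqrt N$ have mean $\theta_L+o(1)$ and bounded variance. Every other gap has root mean square $O(\sqrt N/m)$, for a total of $O(\sqrt N\ln N)$ per cohort. Hence $I=\theta_LD+o(N)$ in mean square, and (1) gives the upper bound of Theorem 2. $\blacksquare$

For example, one private bit gives $7\theta_LN/12$, compared with $\theta_LN$ for memoryless CSMA. For $L=1$, three private states give $25eN/48\approx1.4158N$. This is slightly below optimal threshold ALOHA [4], but it relies on a shared delivery counter. We now remove that counter.

### B. Autonomous Protocols

**Theorem 3.** *Let $M,w\ge2$ be integers with $w^2\sqrt L>93$, and let $K\ge M+7w+5$. The optimum over diffuse autonomous families satisfies*
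$$\mathcal A_K(L)\le\frac{\theta_L}2\Big(1+\frac1{6M^2}\Big)\Big(1-\frac{93}{w^2\sqrt L}\Big)^{-1}.$$

The initial states divide the sources into $M$ permanent cohorts of size $\lfloor n\rfloor$ or $\lceil n\rceil$, where $n=N/M$. In each *phase*, one cohort, the *head*, is served while the others sleep.

The difficulty is to wake the next cohort. If each sleeper ran a detector for an end-of-phase signal, the number of states would be $M$ times the size of the detector. Instead, every slot will permute the sleeping states. The head tracks the accumulated permutation and keeps it in a small range by modulating its attempt rate. The two costs in states then add rather than multiply.

**Position.** The head keeps an integer position $v$, updated by
$$v\mapsto v+(-1)^v\ \text{ after an idle slot},\qquad v\mapsto v-(-1)^v\ \text{ after a busy slot}.\tag{10}$$
Thus the edge $\{i-1,i\}$ is crossed by idle slots if $i$ is odd, and by busy slots if $i$ is even. Give this edge the weight $\sin^2(\pi i/2w)$. For $0\le v\le2w-1$, let $\alpha_v$ and $\beta_v$ be the weights of the idle edge and the busy edge at $v$. Define the loads
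$$\gamma_v=\ln\big(1+u\beta_v/\alpha_v\big),\qquad u=e^{g_L}-1.$$
They vanish at $v=0$ and $v=2w-1$, and are positive in between.

**Head states.** Each head member has a status, which is *active*, *dormant* or *served*. All members share a mode. The modes are $\mathrm{Data}_v$ at position $v$ for $0\le v\le2w-1$, $\mathrm{Check}$ at position $2w$, and $\mathrm{Thin}$ at position $2w-1$.

Fix $\varepsilon\in(0,1/5)$ and put $q=(\ln n)/(4\varepsilon n)$. A phase starts in mode $\mathrm{Thin}$ with all members active.

- *$\mathrm{Data}_v$.* If $v=0$, nobody transmits. Otherwise, active members transmit with probability $\gamma_v/(\varepsilon n)+n^{-3/2}$, and other members with probability $n^{-3/2}$. An active member that succeeds at $v\le2w-2$ becomes served. If (10) leads to $v'\le2w-1$, the next mode is $\mathrm{Data}_{v'}$. If it leads to $2w$, the next mode is $\mathrm{Check}$ and all dormant members become active.
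- *$\mathrm{Check}$.* Each unserved member transmits with probability $q$. A busy slot leads to $\mathrm{Thin}$. An idle slot ends the phase.
- *$\mathrm{Thin}$.* Each active member transmits with probability $q$. After a busy slot, each active member becomes dormant with probability $n^{-1/4}$, and the next mode is $\mathrm{Check}$. An idle slot leads to $\mathrm{Data}_{2w-2}$.

All moves within a phase obey (10). The purpose of the last two modes is to reset the number of active members to about $\varepsilon n$, and to detect when few members remain unserved.

**Sleeping states.** These are the residues $2,\dots,M+w$ modulo $M+w+1$. A sleeper never transmits. In state $x$, it moves to $-x$ after an idle slot and to $1-x$ after a busy slot. There is one exception: a sleeper in state $M+w$ that senses an idle slot wakes up, as an active member in mode $\mathrm{Thin}$. When a phase ends, the old head enters the sleeping state $-(w+1)$.

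The total number of states is $3(2w+2)+(M+w-1)=M+7w+5$.

**Lemma 4.** *Start with one cohort as head, and with the others in the states $-(c+w-1)$ for $c=2,\dots,M$. Then there is always exactly one head, and the cohorts take this role cyclically.*

*Proof.* During a phase, when the position is $v$, the cohort labelled $c$ is in state $(-1)^v(c+\lfloor v/2\rfloor)$. This holds at the start, where $v=2w-1$. It is preserved from even $v$ by direct substitution in (10). It is preserved from odd $v$ because the position and state updates are involutions.

For $0\le v\le2w$, this state equals $M+w$ only if $c=M$ and $v=2w$. So cohort $M$ wakes exactly when a $\mathrm{Check}$ slot is idle. At that moment each cohort $c<M$ moves to $-(c+w)$, which is the starting state for label $c+1$. The old head takes the starting state for label $2$. $\blacksquare$

**Throughput.** Consider the *ideal walk* on $\{0,\dots,2w-1\}$, which follows (10) with a Poisson number of transmitters of mean $\gamma_v$. Let $\vartheta$ be its long-run time per delivery. The sine-squared weights are the classical profile of a walk conditioned to stay in an interval.

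**Lemma 5.** $\ \theta_L/\vartheta\ge1-93/(w^2\sqrt L)$.

*Proof.* The idle and busy probabilities at $v$ are proportional to $\alpha_v$ and $u\beta_v$. The walk is therefore irreducible and reversible, with stationary weights $\alpha_v+u\beta_v$. For $w\ge2$ we have $\sum_v\alpha_v=\sum_v\beta_v=w$. Consequently,
$$\vartheta=\frac{\sum_v(\alpha_v+Lu\beta_v)}{\sum_v\alpha_v\gamma_v}=\frac{wg_L\theta_L}{\sum_v\alpha_v\gamma_v}.$$
Put $\rho_v=\beta_v/\alpha_v$. Taylor's theorem gives
$$\gamma_v\ge g_L+\frac u{1+u}(\rho_v-1)-\frac{u^2}2(\rho_v-1)^2,$$
and $\sum_v\alpha_v(\rho_v-1)=0$. Since $|\sqrt{\beta_v}-\sqrt{\alpha_v}|\le\pi/2w$ and $\sqrt{\rho_v}\le2$,
$$\alpha_v(\rho_v-1)^2=\big(\sqrt{\beta_v}-\sqrt{\alpha_v}\big)^2\big(1+\sqrt{\rho_v}\big)^2\le\frac{9\pi^2}{4w^2}.$$
Hence $\theta_L/\vartheta\ge1-9\pi^2u^2/(4g_Lw^2)$. The lemma follows from $u\le(e-1)g_L$ and $g_L\le\sqrt{2/L}$. $\blacksquare$

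**Lemma 6.** *Fix $M,w,L,\varepsilon$. Let $D$ be the duration of a phase in mini-slots, and let $s(t)$ be the number of members served by time $t$ of the phase. As $n\to\infty$:*

1. *with probability tending to one, at most $4\varepsilon n$ members are left unserved;*
2. *every moment of $D/n$ stays bounded;*
3. *$\sup_{t\le D}|t-\vartheta s(t)|/n\to0$ in probability.*

*Proof.* Call an event *negligible* if its probability is $O(\exp(-n^c))$ for some $c>0$. Stop the process as soon as the phase ends, fewer than $\varepsilon n$ members are unserved, or $Cn$ slots have elapsed. The constant $C$ is chosen below.

The stopped phase alternates between *control runs*, made of $\mathrm{Check}$ and $\mathrm{Thin}$ slots, and *data runs*. There are at most $Cn$ runs, so a union bound over runs preserves negligibility. Fix $\delta\in(0,1/4)$.

*Control runs.* A control run starts with $Z_0\in[\varepsilon n,n+1]$ active members. Sample in advance the number $Z_k$ that remain active after $k$ thinnings. By Hoeffding's inequality, outside a negligible event,
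$$\big|Z_k-Z_0(1-n^{-1/4})^k\big|\le n^{2/3}\quad\text{for all }k\le n.$$
A $\mathrm{Thin}$ slot with $Z_k$ active members is idle with probability
$$(1-q)^{Z_k}=(1+o(1))\,n^{-Z_k/(4\varepsilon n)}.$$
There are $\Theta(n^{1/4})$ indices with $(1-2\delta)\varepsilon n\le Z_k\le(1-\delta)\varepsilon n$. At each of them this probability is $\Omega(n^{-(1-\delta)/4})$. Outside a negligible event, the run therefore lasts $O(n^{1/4})$ slots and leaves at least $(1-2\delta)\varepsilon n$ members active.

There are $O(n^{1/4})$ indices with $Z_k>(1+\delta)\varepsilon n$. So the next data run starts above this level with conditional probability $O(n^{-\delta/4})$. Call such a data run *heavy*.

*Data runs.* Suppose that at least $\varepsilon n/4$ members are active. At each position $1\le v\le2w-2$, an idle slot and a service both have probability bounded below. The run then ends within the next $2w$ slots with probability $\Omega(n^{-1/2})$.

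A run that starts with at least $\varepsilon n/2$ active members keeps at least $\varepsilon n/4$ of them for $n^{0.6}$ slots. It is therefore longer than $n^{0.6}$ only with negligible probability. Its length truncated at $n^{0.6}$ has conditional mean $O(n^{1/2})$.

Each data slot ends its run with probability $O(n^{-1/2})$. Outside a negligible event, there are thus $O(n^{1/2})$ runs and $O(n^{3/4})$ control slots.

*Termination.* The number of unserved members can fall from $1.5\varepsilon n$ to below $\varepsilon n$ only through $\Omega(n^{0.4})$ complete data runs. Each is followed by a $\mathrm{Check}$ slot that is idle with probability $\Omega(n^{-3/8})$. The event that the phase survives all of them is negligible.

From any data slot, a service occurs within two slots with probability bounded below independently of $C$. At most $n+1$ services are possible, so reaching $Cn$ slots is negligible if $C$ is large. Hence, outside a negligible event, the process stops because the phase ends.

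A $\mathrm{Check}$ slot with more than $4\varepsilon n$ unserved members is idle with probability at most $1/n$. There are $O(n^{3/4})$ such slots, which proves part 1.

*Moments.* From any configuration whatsoever, the phase ends within $2w+2$ slots with probability at least $n^{-O(1)}$. Indeed, the term $n^{-3/2}$ makes every upward step between data modes and into $\mathrm{Check}$ possible. A $\mathrm{Check}$ slot is idle with probability at least $(1-q)^{n+1}$. So every moment of $D$ is polynomially bounded in $n$. Since $D\le CLn$ outside a negligible event, part 2 follows from the Cauchy–Schwarz inequality.

*Service rate.* For the ideal walk, the reward "slot length minus $\vartheta$ times the delivery indicator" has stationary mean zero. Let $h(v)$ solve the corresponding Poisson equation, and set $h=0$ in the control modes. Consider $t-\vartheta s(t)+h(\text{mode})$ at slot boundaries. Its increments are bounded.

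In data runs that are not heavy, the load is $\gamma_v+O(\delta)+o(1)$, so the conditional drift is $O(\delta)+o(1)$. The other slots number $o(n)$ in probability: there are $O(n^{3/4})$ control slots, and the truncated heavy runs have expected total length $O(n^{1-\delta/4})$. By Doob's inequality, the martingale part is uniformly $o(n)$ in probability over $Cn$ slots. As $\delta$ is arbitrary, part 3 follows. $\blacksquare$

*Proof of Theorem 3.* For fixed $\varepsilon$, Lemma 6 gives $\limsup_n\mathbb E|D/n-\vartheta|^4\le(4\varepsilon\vartheta)^4$. Let $\varepsilon=\varepsilon_N\to0$ sufficiently slowly. Then the family is diffuse, $\mathbb E|D/n-\vartheta|^4\to0$, part 3 of Lemma 6 still holds, and the served fraction tends to one in probability.

Tag a source. By symmetry within its cohort, it is served in that cohort's phase with probability tending to one. Its service time $U$, measured from the start of the phase, satisfies $U/n\Rightarrow\mathrm{Unif}[0,\vartheta]$.

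Define a *round* as $M$ consecutive phases, starting with that of the tagged source. By Lemma 4, the rounds are independent and identically distributed. Their duration $R$ satisfies $\mathbb E|R/N-\vartheta|^4\to0$.

An interval $I$ between services consists of $R-U$ from one round, a geometric number of rounds in which the source is missed, and $U'$ from a later round. The total length of the missed rounds has second moment $O(\mathbb E[R^2;\text{missed}])=o(N^2)$. Therefore
$$\mathbb E I=(1+o(1))\,\vartheta N,\qquad\mathbb E I^2=\vartheta^2N^2\Big(1+\frac1{6M^2}+o(1)\Big).$$
Successive intervals form a stationary one-dependent sequence with exponential tails, so (1) applies to them. Deliveries that are not counted as services can only lower the age. Lemma 5 completes the proof. $\blacksquare$

### C. Optimization of Protocol Parameters

**Corollary 4.** *Write the optimum over diffuse autonomous families as $\mathcal A_K(L)=\frac12\theta_L\,(1+\mathcal E_K(L))$. There is an absolute constant $C_0$ such that*
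$$\frac1{6(K-1)^2}\le\mathcal E_K(L)\le\frac{C_0}{K^2}\qquad\text{for all }K\ge2,\ L\ge1.$$
*Moreover, $K^2\mathcal E_K(L)\to1/6$ as $\min\{K,L\}\to\infty$.*

*Proof.* The lower bound follows from Theorem 2. For $K$ above an absolute constant, apply Theorem 3 with $w=\lfloor K/14\rfloor$ and $M=K-7w-5$. For smaller $K$, memoryless CSMA with $p=g_L/N$ has $\mathrm{NAoI}/N\to\theta_L$ by [3, Theorem 1], so $\mathcal E_K(L)\le1$.

For the limit, take $w=\lceil KL^{-1/6}\rceil+1$ and $M=K-7w-5$. Then $M/K\to1$ and $K^2/(w^2\sqrt L)\le L^{-1/6}$. $\blacksquare$

## V. Comparison with the Mean-Field Analysis

The framework of [3] follows one tagged source and assumes that all others stay silent in each slot independently with a constant probability $Q$. A *fixed point* is a stationary distribution of this chain whose mean attempt probability $\bar p$ satisfies $Q=(1-\bar p)^{N-1}$. We consider fixed points supported on one recurrent class and with $\bar pQ>0$, so that interdelivery intervals are defined. The prediction $\widehat{\mathrm{NAoI}}$ is then the value of (1).

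**Theorem 5.** *Fix $K$ and $L$. As $N\to\infty$, uniformly over autonomous $K$-state protocols and such fixed points,*
$$\widehat{\mathrm{NAoI}}\ge\frac{\theta_LN}2\Big(1+\frac1K-o(1)\Big).$$

*Proof.* The mean interval $\mathbb EI$ is the mean slot length divided by $\bar pQ$. If $\bar p\le N^{-1/2}$, apply (2) to $N$ sources that each attempt with probability $\bar p$. This gives $\mathbb EI\ge(1-o(1))\theta_LN$. Otherwise $\mathbb EI\ge1/Q\ge e^{(N-1)/\sqrt N}$, and the same bound holds.

For the variance we follow [9]. Let $l_k$ be the length of slot $k$ of an interval. Let $h_k$ be the expected remaining time after that slot, which is zero after the last slot. The variables $l_k+h_k-h_{k-1}$ are martingale differences with sum $I-h_0$. Hence
$$\operatorname{Var}I\ge\mathbb E\sum_k(l_k+h_k-h_{k-1})^2.$$
The sequence $h_k$ takes at most $K$ positive values and ends at zero. It therefore reaches a new strict minimum at most $K$ times, and these steps descend by at least $h_0$ in total. So $\sum_k(h_k-h_{k-1})^2\ge h_0^2/K$. We also have $\sum_kl_k^2\le LI$ and $\mathbb Eh_0=\mathbb EI$. By Minkowski's inequality,
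$$\sqrt{\operatorname{Var}I}\ge\frac{\mathbb EI}{\sqrt K}-\sqrt{L\,\mathbb EI}.$$
Substituting in (1) proves the theorem. $\blacksquare$

By Corollary 4, for every $K>C_0$ and every $L$, some autonomous $K$-state family has a true AoI below the mean-field prediction for *every* $K$-state protocol. The gap grows at least linearly in $N$. Theorem 3 with $w=2$ gives the same conclusion for each $K\ge21$ once $L$ is large enough, because $6(K-19)^2>K$.

This does not conflict with the accuracy reported in [3] for age-threshold CSMA. Under a constant mean field, each source has to time its own pause. In the protocol of Sec. IV-B the timing is carried by the channel, through the dependence that the approximation discards.

## VI. Summary

We determined the minimum AoI of coordinated $K$-state CSMA in two regimes: long packets at any network size, and large networks with vanishing attempt probabilities at any packet length. In the second regime, autonomous protocols attain the same order $K^{-2}$ of excess AoI, and the same leading constant when $K$ and $L$ both grow. Stationary mean-field analysis cannot predict an excess below $1/K$.

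Three questions remain open. The first is the exact autonomous constant for fixed $L$. The second is the optimum at fixed $L$ when attempt probabilities need not vanish, so that collision resolution becomes possible; there we have only the bound (9). The third is robustness. The autonomous construction is asymptotic and relies on prescribed initial states and error-free sensing, and we have not shown that it can be made self-stabilizing.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] S. Fan and I-H. Hou, "Second-order analysis of CSMA protocols for age-of-information minimization," arXiv:2410.21473, 2024.

[3] Y. Chen, S. Fan, Z. Zhao, I-H. Hou, and I. Kadota, "Analysis and optimization of age of information in large-scale random access networks," arXiv:2610.27612, 2026.

[4] O. T. Yavascan and E. Uysal, "Analysis of slotted ALOHA with an age threshold," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, pp. 1456–1470, 2021.

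[5] X. Chen, K. Gatsis, H. Hassani, and S. Saeedi Bidokhti, "Age of information in random access channels," *IEEE Trans. Inf. Theory*, vol. 68, no. 10, pp. 6548–6568, 2022.

[6] A. Topbas, A. Li, and E. T. Ceran, "Self-adaptive threshold ALOHA," arXiv:2609.14800, 2026.

[7] S. Fan, Y. Zhong, I-H. Hou, and C. K. Kam, "Optimizing age of information in random access networks: A second-order approach for active/passive users," *IEEE Trans. Commun.*, 2024.

[8] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, 2018.

[9] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, no. 3, 1987.

[10] J. Cho, J.-Y. Le Boudec, and Y. Jiang, "On the asymptotic validity of the decoupling assumption for analyzing 802.11 MAC protocol," *IEEE Trans. Inf. Theory*, vol. 58, no. 11, 2012.

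[11] D. Angluin, J. Aspnes, and D. Eisenstat, "Fast computation by population protocols with a leader," *Distributed Computing*, vol. 21, no. 3, 2008.

[12] S. Gilbert and C. Newport, "The computational power of beeps," in *Proc. DISC*, 2015.

[13] J. Armstrong, "Information requirements for service allocation and aggregate verification," arXiv:2604.26808, 2026.
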